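\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\par\noindent\emph{Proof:} }
\newcommand{\done}{\hfill$\square$\par\smallskip}

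\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{When Is Estimate Exchange over a Network Good?\\
A Sharp Restricted Isometry Threshold and a Universality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $L$ nodes observes an $s$-sparse signal in dimension $N$ through private system matrices. The existing analysis of distributed hard thresholding pursuit requires a restricted isometry property (RIP) at every node, so that each node could recover the signal alone. We determine what is possible when only the stacked matrix has the RIP. For $5\le L\le s$ there is a sharp threshold at $\delta_{2s}=1/L$, and more generally at $\delta_{as}=a/(a+2L-2)$. Below the threshold, a deterministic algorithm that exchanges pruned estimates converges linearly on every strongly connected directed network and is robust to noise. Its rate and the number of entries per message do not depend on $N$, so it uses $O(\log N)$ bits. Above the threshold, every interactive randomized protocol needs $\Omega(N)$ bits, even without noise. We then show that this optimality of estimate exchange is not particular to the RIP. Under any convex condition on the small Gram matrices of the nodes, either one fixed protocol that exchanges $s$-sparse estimates succeeds with $O(\log N)$ bits, or an arbitrarily small relaxation of the condition forces every protocol to use $\Omega(N)$ bits.
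\end{abstract}

\section{Introduction}
Recovering a sparse signal from observations held by many devices is a basic task in sensor networks, spectrum sensing and distributed learning. We use the model of Zaki, Mitra, Rasmussen and Chatterjee \cite{ZMRC}. There are $L\ge2$ nodes, and the entry $h_{lr}$ of a network matrix $\bH$ is the weight that node $l$ gives to what it receives from node $r$. Node $l$ holds
\begin{equation}
\by_l=\bA_l\bx+\be_l,\qquad \bA_l\in\R^{M_l\times N},
\end{equation}
where $\bx$ is $s$-sparse and $\be_l$ is noise. The pair $(\by_l,\bA_l)$ is known only to node $l$.

The thesis of \cite{ZMRC} is that the nodes need not share their data, because exchanging sparse estimates is enough. It is supported there by simulations and by a convergence theorem for distributed hard thresholding pursuit (DHTP) under the condition $\max_l\delta_{3s}(\bA_l)<1/3$. Under that condition, however, each node can recover $\bx$ with no communication. The network is really needed when only the stacked matrix
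\[
\bA=[\bA_1^\top\ \cdots\ \bA_L^\top]^\top
\]
is good, as happens when sensors cover different regions or frequency bands. For this situation we ask two questions. Under which conditions can the nodes recover $\bx$ with far fewer than $N$ bits? When they can, is estimate exchange enough?

\subsection{Literature survey}
DHTP was proposed in \cite{CMKT}, together with a variant that also averages the data $(\by_l,\bA_l)$. Other algorithms based on estimate exchange include network greedy pursuit \cite{NGP} and network basis pursuit denoising \cite{NBPDN}. Their guarantees require $\delta_{3s}(\bA_l)<0.362$ and $\delta_{2s}(\bA_l)<0.472$, respectively, at every node. The voting schemes of \cite{AKN,FN} use sublinear communication at noise levels where one node fails. They still assume an incoherent matrix, or enough samples for the lasso, at each node.

Collective conditions are known to suffice with messages of length $N$, for example in distributed basis pursuit \cite{Mota} and in decentralized sparse regression \cite{JSSH,MSSC}. Distributed iterative hard thresholding \cite{PEK} reproduces the centralized iteration through a top-$K$ search. It is economical in experiments, but that work gives no dimension-free bound on the search. Acharya et al.\ \cite{ADFS} sparsify the iterates of mirror descent. They obtain communication logarithmic in $N$ for i.i.d.\ samples whose features are bounded in $\ell_q$, $q<\infty$. Lower bounds for distributed sparse regression appear in \cite{SD,BGMNW,ADFS}. They concern the statistical risk in noisy models. In the centralized problem, Cai and Zhang \cite{CZ} found the sharp threshold $\delta_{as}=\sqrt{(a-1)/a}$ for $\ell_1$ minimization. We know of no earlier RIP threshold for communication.

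We borrow several ideas. Our first algorithm combines projected consensus \cite{NOP}, geometric step sizes \cite{Goffin} and pruning as in \cite{CMKT,NBPDN}. The principle that approximate agreement is cheap to reach is due to Aaronson \cite{Aaronson}, and \cite{FNW} studies when Bayesian agreement implies accuracy. We use Maurey's sampling argument in the manner of Oliveira \cite{Oliveira}, and Samuelson's inequality \cite{Samuelson}. The lower bounds adapt the information complexity analysis of the $\ell_\infty$ problem in \cite{BJKS}. The universality theorem turns the failure of one algorithm into hardness for all, a strategy familiar from \cite{Raghavendra}. Its limiting construction resembles the spreading models of \cite{BS}.

\subsection{Contributions}
For an integer $a\ge2$, define
\begin{equation}
\delta^\star=\frac{a}{a+2(L-1)}.
\end{equation}
\begin{enumerate}
\item We give an algorithm, network pruned projection (NPP), that exchanges one sparse estimate and one scalar per iteration. For $5\le L\le(a-1)s$, it converges linearly whenever $\delta_{as}(\bA)<\delta^\star$, and it uses $O(\log N)$ bits. No condition is placed on an individual $\bA_l$. Nearly the same threshold is obtained for all $L\ge3$ and all $s$.
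\item We prove that every protocol needs $\Omega(N)$ bits once the allowed value of $\delta_{as}(\bA)$ exceeds $\delta^\star$. Hence sending observations, gradients or sketches cannot improve the threshold.
\item We prove a dichotomy between $O(\log N)$ and $\Omega(N)$ bits for arbitrary convex conditions on the Gram matrices. A single protocol that exchanges $s$-sparse estimates realizes the first alternative.
\end{enumerate}

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\bi_j$ is the $j$th standard basis vector. The vector $\bv_{\mathcal S}$ agrees with $\bv$ on $\mathcal S$ and is zero elsewhere. The vector $[\bv]_K$ keeps only the $K$ entries of largest magnitude. The matrix $\bA_{l,\J}$ consists of the columns of $\bA_l$ listed in $\J$. The constant $\delta_t(\bA)$ is the least $\delta$ such that $|\|\bA\bv\|^2-\|\bv\|^2|\le\delta\|\bv\|^2$ for all $t$-sparse $\bv$. We fix a set $\T$ of $s$ indices containing the support of $\bx$. For a quantity indexed by the nodes, an overbar denotes its unweighted mean. In $O(\log N)$ and $\Omega(N)$, all other parameters, including the accuracy, are fixed.

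\section{NPP Algorithm and Theoretical Analysis}

\begin{assumption}
$\bH$ is right stochastic and irreducible. Its stationary distribution is $\pi$, with smallest entry $\pi_{\min}$.
\end{assumption}
\begin{assumption}
The nodes know $s$, and node $l$ knows a bound $\epsilon_l\ge\|\be_l\|$. We put $\epsilon=(\sum_l\epsilon_l^2)^{1/2}$. Also $as\le N$ and $\delta_{as}(\bA)\le\delta<1$.
\end{assumption}

Node $l$ works with the closed convex set
\[
\cC_l=\{(\bz,\tau)\in\R^{N+1}:\ \|\bA_l\bz-\by_l\|\le\epsilon_l,\ \ \|\bz\|_1\le\sqrt s\,\tau\}.
\]
Each $\cC_l$ contains $\bw^\star=(\bx,\tau^\star)$, where $\tau^\star=\|\bx\|_1/\sqrt s$. Projection onto $\cC_l$ is a second-order cone program. NPP is given in Algorithm~\ref{alg:npp}. The scalar $\tau$ is an $\ell_1$ budget, which the nodes average and push downward.

\begin{algorithm}[ht]
\caption{NPP -- at node $l$}\label{alg:npp}
\emph{Input}: $\by_l,\bA_l,\epsilon_l,s,\{h_{lr}\}$, message size $K$, steps $\{\lambda_k\}$\\
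\emph{Initialization}: $\check\bw_{l,0}\gets\mathbf 0$\\
\emph{Iteration}: for $k=0,1,2,\dots$
\begin{algorithmic}[1]
\State $\bw_{l,k}=(\bz_{l,k},\tau_{l,k})\gets$ Euclidean projection of $\check\bw_{l,k}$ onto $\cC_l$
\State $\hat\bw_{l,k}=(\hat\bx_{l,k},\hat\tau_{l,k})\gets([\bz_{l,k}]_K,\tau_{l,k})$, with the nonzero entries optionally rounded
\State Send $\hat\bw_{l,k}$ to the neighbors
\State $\check\bw_{l,k+1}\gets\frac12\hat\bw_{l,k}+\frac12\sum_r h_{lr}\hat\bw_{r,k}-(\mathbf 0,\lambda_k)$
\end{algorithmic}
\emph{Output}: $\hat\bx_{l,k}$
\end{algorithm}

The network enters the analysis through any constant $\chi\ge1$ such that
\begin{equation}\label{eq:chi}
\frac1L\sum_{l,r}\pi_l(f_l-f_r)^2\le\chi\sum_{l,r}\pi_lh_{lr}(f_l-f_r)^2\qquad\text{for all }f\in\R^L.
\end{equation}
Such a constant exists by irreducibility. For symmetric $\bH$, the inverse spectral gap satisfies \eqref{eq:chi}. The number of nodes enters through
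\begin{equation}\label{eq:Lambda}
\Lambda=\min_{m\in\{1,\dots,(a-1)s\}}\max\Big\{L-1+\omega_m,\ \frac{as}{m}\Big\},\qquad
\omega_m=\begin{cases}0,&L\text{ divides }m,\\ 1/m,&\text{otherwise.}\end{cases}
\end{equation}
Always $\Lambda>1$. For $L\ge3$, the choice $m=(a-1)s$ gives $L-1\le\Lambda\le L-1+\frac1{(a-1)s}$. For $5\le L\le(a-1)s$, the largest admissible multiple $m$ of $L$ has $as/m<4$, so $\Lambda=L-1$ exactly. Finally, let
\[
\kappa=\frac{1+\delta}{1-\delta},\qquad
\theta=\sqrt{\frac{2\Lambda\delta}{a(1-\delta)}},\qquad
\eta=1-\theta,\qquad
\gamma=\frac{\eta^4}{3600\,\Lambda\kappa\chi},\qquad
R_\infty=\frac{60\,\epsilon}{\eta\sqrt{1-\delta}}.
\]
We have $\eta>0$ if and only if
\begin{equation}\label{eq:cond}
\delta<\frac{a}{a+2\Lambda}.
\end{equation}
The error at iteration $k$ is measured by $\psi_k=(\sum_l\pi_l\|\bw_{l,k}-\bw^\star\|^2)^{1/2}$.

\begin{theorem}[Recurrence inequality]\label{thm:rec}
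Assume \eqref{eq:cond}, $K\ge s+20s/\gamma$ and $R\ge R_\infty$. Suppose that $\lambda_k=\gamma R/\eta$, and that rounding changes each message of iteration $k$ by at most $\gamma R/100$ in norm. If $\psi_k\le R$, then
\[
\psi_{k+1}\le(1-\gamma/10)R.
\]
\end{theorem}

\begin{theorem}[Convergence]\label{thm:conv}
Assume \eqref{eq:cond} and let $\rho\ge\sqrt2\|\bx\|$. Put $R_k=\max\{(1-\gamma/10)^k\rho,\,R_\infty\}$. Run NPP with $K=s+\lceil20s/\gamma\rceil$, $\lambda_k=\gamma R_k/\eta$, and rounding errors at most $\gamma R_k/100$. Then, for every $k$,
\[
\Big(\sum_l\pi_l\|\bx-\hat\bx_{l,k}\|^2\Big)^{1/2}\le2R_k.
\]
If $\epsilon=0$ and $0<\zeta<1$, every node reaches error $\zeta\rho$ with messages of total length
\[
O\Big(\frac{Ls}{\gamma^2}\,\log\frac1{\zeta\pi_{\min}}\,\log\frac N{\gamma\zeta\pi_{\min}}\Big)\ \text{bits}.
\]
\end{theorem}

With $\eta,\kappa,\chi$ fixed, a message has $O(Ls)$ entries and the error bound halves every $O(L)$ iterations until it reaches the noise floor. That floor does not depend on $N$ or $\bH$. It is also enough that some part of the network is good.

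\begin{corollary}\label{cor:sub}
Let $\epsilon=0$. In place of the RIP of $\bA$, suppose that there are $L'\ge1$ nodes and matrices $\mathbf W_l$ such that the stack of their $\mathbf W_l\bA_l$ has $\delta_{as}\le\delta$. Then Theorem~\ref{thm:conv} holds with $L'$ in place of $L$ in \eqref{eq:Lambda}, and with $\chi L/L'$ in place of $\chi$. The algorithm needs neither the identity of these nodes nor the $\mathbf W_l$.
\end{corollary}

For $L'=1$ and $a=3$, the condition is $\delta_{3s}(\bA_l)<1/2$ at one node. This contains the hypothesis of \cite{ZMRC}.

We turn to the converse. In a \emph{protocol}, the nodes write bits on a blackboard visible to all, and the contents of the board determine who writes next. Public and private randomness and unlimited computation are allowed. The cost is the worst-case number of bits written. A lower bound in this model applies to every network topology.

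\begin{theorem}[Converse]\label{thm:lower}
Let $L\ge2$, $a\ge2$, $N\ge as$, $0<\mu\le1$ and $\delta=(1+\mu)\delta^\star<1$. Suppose that on every noiseless instance with $\delta_{as}(\bA)\le\delta$ and $\|\bx\|=1$, a protocol lets node $1$ estimate $\bx$ within $1/2$ with probability at least $2/3$. Then its cost is at least
\[
\frac{\mu^2\lfloor N/s\rfloor}{1568\,L^4}-\lceil\log_2N\rceil.
\]
This remains true if every $M_l$ is restricted to be $O\big(as\log(NL)/(\mu\delta^\star)^2\big)$.
\end{theorem}

Theorems~\ref{thm:conv} and~\ref{thm:lower} meet at $\delta^\star$ whenever $\Lambda=L-1$. As a numerical example, take $L=s=20$, the values simulated in \cite{ZMRC}. The thresholds are $\delta_{2s}=1/20$, $\delta_{3s}=3/41$ and $\delta_{19s}=1/3$. As a second example, impose the condition $\delta_{3s}<1/3$ of \cite{ZMRC} on the stacked matrix, with $s\ge2$. Logarithmic communication is then possible for up to four nodes and impossible for five or more. All proofs are in Section~\ref{sec:proofs}.

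\subsection{Similarities and differences between NPP and DHTP}
\begin{enumerate}
\item Both algorithms fit the local data, prune and average. Both accept a right stochastic $\bH$ and unequal $M_l$.
\item DHTP solves a small least squares problem and sends $s$ entries. NPP solves a convex program and sends $K+1$ numbers. It also needs a common step size schedule.
\item The guarantee for NPP covers cases in which every node is indispensable. Split the rows of an orthogonal matrix into blocks $\mathbf U_l$, and let $\bA_l=\mathbf S_l\mathbf U_l$, where $\mathbf S_l$ is a normalized Gaussian matrix with $O(Ls\log N)$ rows. With high probability $\delta_{Ls}(\bA)\le1/4$, which gives \eqref{eq:cond} with $a=L$. Yet if each row space of $\mathbf U_l$ contains a nonzero $s$-sparse vector, no $L-1$ nodes can identify all $s$-sparse signals.
\end{enumerate}

\section{Universality of Estimate Exchange}
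We now replace the RIP by a general hypothesis. In this section the observations are noiseless and $\|\bx\|\le1$.

Fix $t\ge2s$. A \emph{convex condition} is a compact convex set $\K$ of tuples $(\bG_1,\dots,\bG_L)$ of symmetric $t\times t$ matrices. To make $\bx$ identifiable, we require the leading $2s\times2s$ block of $\sum_l\bG_l$ to be positive definite throughout $\K$. A system with $N\ge t$ columns \emph{satisfies} $\K$ if
\[
(\bA_{l,\J}^\top\bA_{l,\J})_{l=1}^L\in\K\quad\text{for every ordered list $\J$ of $t$ distinct indices.}
\]
Examples are the RIP at each node, the RIP of each neighborhood, the RIP of the stack, coherence bounds, and their intersections. Let $\K^\varepsilon$ be the set of tuples within entrywise distance $\varepsilon$ of $\K$. Satisfying $\K^\varepsilon$ is defined in the same way.

Algorithm~\ref{alg:ce}, candidate exchange (CE), has one integer parameter $Q$. A \emph{candidate} of node $l$ is a pair $(\J,\bc)$, where $\J$ is an ordered list of $s$ distinct indices, $\|\bc\|\le1$ and $\bA_{l,\J}\bc=\by_l$. Thus it is an $s$-sparse estimate that explains the local data. Its \emph{profile} relative to an index set $\U$ records:
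\begin{itemize}
\item which positions of $\J$ hold an index of $\U$, and those indices;
\item the entries of $\bc$, $\bA_{l,\J}^\top\bA_{l,\J}$ and $\bA_{l,\J}^\top\bA_{l,\U}$, rounded down to multiples of $1/Q$.
\end{itemize}
Profiles are used locally to select candidates. Only estimates are transmitted.

\begin{algorithm}[ht]
\caption{CE -- at node $l$}\label{alg:ce}
\emph{Input}: $\by_l,\bA_l,s,Q$\\
\emph{Iteration}: for $Q$ rounds, with the nodes speaking in the order $1,\dots,L$
\begin{algorithmic}[1]
\State $\U\gets$ all indices announced by any node before this turn
\State For each profile that occurs relative to $\U$, announce one candidate to all nodes, with its $\bc$ rounded
\end{algorithmic}
\emph{Output}: Choose one announced estimate per node so that the chosen set has the smallest diameter. Output the one from node $1$.
\end{algorithm}

For systems satisfying $\K$, the number of profiles is bounded in terms of $|\U|,s,Q$ and $\K$. By induction on the turns, the number of announced estimates is bounded independently of $N$. So CE uses $O(\log N)$ bits.

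\begin{theorem}[Universality]\label{thm:univ}
For every convex condition $\K$, at least one of the following holds.
\begin{enumerate}
\item[(a)] For every $\zeta>0$ there is a $Q$ such that CE recovers $\bx$ within $\zeta$, for all $N$ and all systems satisfying $\K$.
\item[(b)] There is a $\zeta>0$ with the following property for every $\varepsilon>0$. Any protocol that lets node $1$ recover $\bx$ within $\zeta$, with probability at least $2/3$ on all systems satisfying $\K^\varepsilon$, costs $\Omega(N)$ bits.
\end{enumerate}
\end{theorem}

In particular, if every accuracy can be reached with $o(N)$ bits under some relaxation of $\K$, then estimate exchange reaches it with $O(\log N)$ bits under $\K$. The theorem also shows that the RIP transition is sharp in the cases where $\Lambda>L-1$.

\begin{corollary}\label{cor:sharp}
For all $L\ge2$, $s\ge1$ and $a\ge2$, there is a $\delta_c\in[\frac a{a+2\Lambda},\delta^\star]$ with the following property for the condition $\delta_{as}(\bA)\le\delta$. If $\delta<\delta_c$, then $O(\log N)$ bits suffice for every fixed accuracy. If $\delta_c<\delta<1$, then some fixed accuracy needs $\Omega(N)$ bits.
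\end{corollary}

\section{Conclusion}
Under a collective RIP, estimate exchange achieves logarithmic communication up to the threshold beyond which every protocol needs linear communication. The same holds for general convex conditions, up to an arbitrarily small relaxation. These are worst-case statements, and we report no simulations. The constants for NPP are conservative. CE uses exhaustive search, and our proof gives no explicit bound on $Q$, so it is not proposed as a practical method. We leave open the behavior exactly at the threshold, and the value of $\delta_c$ when $\Lambda>L-1$, which includes $L=2$.

\section{Details of Theoretical Proofs}\label{sec:proofs}

\subsection{Useful Lemmas}
The quadratic forms
\[
q_-(\bv)=\|\bA\bv\|^2-(1-\delta)\|\bv\|^2,\qquad q_+(\bv)=(1+\delta)\|\bv\|^2-\|\bA\bv\|^2
\]
are nonnegative on $as$-sparse vectors. Let $\bxi(\bv)$ equal $\|\bv\|_1\,\mathrm{sgn}(v_j)\bi_j$ with probability $|v_j|/\|\bv\|_1$, and let $\bxi(\mathbf 0)=\mathbf 0$. Its mean is $\bv$. Define
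\begin{equation}\label{eq:Phi}
\Phi_\pm(\bv)=\E\,q_\pm(\bxi(\bv)-\bv)=\frac12\sum_{i,j}|v_i||v_j|\,q_\pm\big(\mathrm{sgn}(v_i)\bi_i-\mathrm{sgn}(v_j)\bi_j\big).
\end{equation}

\begin{lemma}\label{lem:sample}
The quantities $\Phi_\pm(\bv)$ are nonnegative and do not increase when entries of $\bv$ are set to zero. For all $\bv$ and all integers $n\ge1$,
\begin{align}
\Phi_-(\bv)+\Phi_+(\bv)&\le2\delta\|\bv\|_1^2,\label{eq:sum}\\
\|\bA\bv\|^2&\le(1+\delta)\|\bv\|^2+\Phi_+(\bv)/(as),\label{eq:upper}\\
\|\bv-[\bv]_n\|&\le\|\bv\|_1/(2\sqrt n).\label{eq:tail}
\end{align}
\end{lemma}
\pf
Each term in \eqref{eq:Phi} is nonnegative, and $q_-+q_+=2\delta\|\cdot\|^2$. This gives the first claims and \eqref{eq:sum}. The average of $as$ independent copies of $\bxi(\bv)$ is $as$-sparse. The expectation of $q_+$ at this average is $q_+(\bv)+\Phi_+(\bv)/(as)$, which is therefore nonnegative. This is \eqref{eq:upper}. Finally, with $u=\|[\bv]_n\|_1$, the square of the left side of \eqref{eq:tail} is at most $(u/n)(\|\bv\|_1-u)\le\|\bv\|_1^2/(4n)$.
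\done

The next lemma is a null space inequality in which each node has its own error vector. It shows that locally feasible estimates of small $\ell_1$ norm that nearly agree must be accurate.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:cond}. For $\bu_1,\dots,\bu_L\in\R^N$, let $\bv_l=(\bu_l)_{\T^c}$ and
\[
B^2=\frac1L\sum_l\|\bv_l\|_1^2,\qquad V^2=\frac1L\sum_l\|\bu_l-\bar\bu\|^2,\qquad\nu^2=\sum_l\|\bA_l\bu_l\|^2.
\]
With $\Gamma=3\sqrt{\Lambda\kappa}/\eta$, we have
\[
\|\bar\bu\|\le\Big(1-\frac\eta2\Big)\frac B{\sqrt s}+\Gamma V+\frac\nu{\sqrt{1-\delta}}.
\]
\end{lemma}
\pf
For a family $\bff=(\bff_l)$, define the seminorm $S(\bff)=(\frac1L\sum_l\|\bA(\bff_l-\bar\bff)\|^2)^{1/2}$. Let $\bar\Phi_\pm=\frac1L\sum_l\Phi_\pm(\bv_l)$, and let $m$ attain the minimum in \eqref{eq:Lambda}.

\emph{Step 1: local feasibility.} If $\sum_r\mathbf d_r=\mathbf 0$, then $\|\mathbf d_l\|^2\le(L-1)\sum_{r\ne l}\|\mathbf d_r\|^2$, and hence $\|\mathbf d_l\|^2\le\frac{L-1}L\sum_r\|\mathbf d_r\|^2$. Apply this to $\mathbf d_r=\bA_l(\bu_r-\bar\bu)$ and sum over $l$. We obtain $\sum_l\|\bA_l(\bu_l-\bar\bu)\|^2\le(L-1)S(\bu)^2$, so
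\begin{equation}\label{eq:s1}
\|\bA\bar\bu\|\le\nu+\sqrt{L-1}\,S(\bu).
\end{equation}

\emph{Step 2: the lower RIP bound.} Consider the $as$-sparse vector $\bar\bu_\T+\frac1m\sum_{i=1}^m\bxi_i$, with independent $\bxi_i$ chosen as follows. If $L$ divides $m$, take $m/L$ copies of each $\bxi(\bv_l)$. Otherwise, let each $\bxi_i$ be a copy of $\bxi(\bv_l)$ for its own uniformly random $l$. In both cases the vector has mean $\bar\bu$. Taking the expectation of $q_-$ gives
\[
0\le q_-(\bar\bu)+\frac{\bar\Phi_-}m+\frac{\omega_m}L\sum_lq_-(\bv_l-\bar\bv).
\]
Since $q_-(\cdot)\le\|\bA\,\cdot\|^2$,
\begin{equation}\label{eq:s2}
(1-\delta)\|\bar\bu\|^2\le\|\bA\bar\bu\|^2+\omega_mS(\bv)^2+\bar\Phi_-/m.
\end{equation}

\emph{Step 3: the upper RIP bound.} Let $n=\lceil\Lambda\kappa s/\eta^2\rceil$. Let $\U$ consist of $\T$ and the support of $[\bar\bv]_n$. Then $|\U|\le3\Lambda\kappa s/\eta^2$. Since $2\delta\Lambda/a\le1-\delta$, inequalities \eqref{eq:sum} and \eqref{eq:upper} show that every $\bz$ supported on $\U$ satisfies
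\[
\|\bA\bz\|^2\le\Big(1+\delta+\frac{2\delta|\U|}{as}\Big)\|\bz\|^2\le\frac{4(1+\delta)}{\eta^2}\|\bz\|^2.
\]
For $\bff=\bu$ or $\bff=\bv$, write $\bff_l=(\bff_l)_\U+(\bv_l)_{\U^c}$. The first family has seminorm at most $2\sqrt{1+\delta}\,V/\eta$. For the second, bound the variance by the second moment, and use \eqref{eq:upper} and the monotonicity of $\Phi_+$. Its seminorm is at most
\[
\sqrt{\bar\Phi_+/(as)}+\sqrt{1+\delta}\,\big(V+\|\bar\bv_{\U^c}\|\big).
\]
By \eqref{eq:tail}, $\|\bar\bv_{\U^c}\|\le B/(2\sqrt n)$. Therefore
\begin{equation}\label{eq:s3}
\max\{S(\bu),S(\bv)\}\le\sqrt{\frac{\bar\Phi_+}{as}}+Z,\qquad Z=\sqrt{1+\delta}\Big(\frac{3V}\eta+\frac B{2\sqrt n}\Big).
\end{equation}

\emph{Step 4: combination.} Insert \eqref{eq:s1} and \eqref{eq:s3} into \eqref{eq:s2}. The triangle inequality in $\R^3$ and $L-1+\omega_m\le\Lambda$ give
\[
\sqrt{1-\delta}\,\|\bar\bu\|\le\nu+\sqrt\Lambda\,Z+\sqrt{\frac{\Lambda\bar\Phi_+}{as}+\frac{\bar\Phi_-}m}
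\le\nu+\sqrt\Lambda\,Z+\sqrt{\frac{2\delta\Lambda}{as}}\,B.
\]
The last step uses $1/m\le\Lambda/(as)$ and \eqref{eq:sum}. After division by $\sqrt{1-\delta}$, the last term is $\theta B/\sqrt s$, and the middle term is at most $\Gamma V+\eta B/(2\sqrt s)$.
\done

For a family $\bff$, put
\[
\|\bff\|_\pi^2=\sum_l\pi_l\|\bff_l\|^2,\qquad D(\bff)^2=\sum_{l,r}\pi_lh_{lr}\|\bff_l-\bff_r\|^2.
\]
Then $D$ is a seminorm, and $D(\bff)\le2\|\bff\|_\pi$ because $\pi$ is stationary. Let $b=5\Gamma\sqrt\chi$ and $\nu_0=2\epsilon/\sqrt{1-\delta}$. Note that $b\ge15$ and $\gamma=\eta^2/(16b^2)$.

\begin{lemma}\label{lem:sharp}
Assume \eqref{eq:cond}, and let $\bw_l=(\bz_l,\tau_l)\in\cC_l$ for all $l$. Then $\|(\bz_l)_{\T^c}\|_1\le\sqrt{2s}\,\|\bw_l-\bw^\star\|$ and
\[
\sum_l\pi_l(\tau_l-\tau^\star)\ge\frac\eta2\|\bw-\bw^\star\|_\pi-bD(\bw)-3\nu_0.
\]
\end{lemma}
\pf
The function $F(\bz,\tau)=\tau-\tau^\star+\|\bz-\bx\|$ is $\sqrt2$-Lipschitz and vanishes at $\bw^\star$. If $\|\bz\|_1\le\sqrt s\,\tau$, then
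\begin{equation}\label{eq:cone}
\|\bz_{\T^c}\|_1\le\sqrt s\,\tau-\|\bx\|_1+\|(\bz-\bx)_\T\|_1\le\sqrt s\,F(\bz,\tau).
\end{equation}
This proves the first claim. It also gives $F(\bar\bw)\ge0$, since the constraint is convex.

Let $J=\sqrt\chi\,D(\bw)$. Applying \eqref{eq:chi} to each coordinate gives
\begin{equation}\label{eq:J}
\sum_l\pi_l\|\bw_l-\bar\bw\|^2+\frac1L\sum_l\|\bw_l-\bar\bw\|^2\le J^2.
\end{equation}
Put $d=\|\bar\bz-\bx\|$ and $\Delta=\bar\tau-\tau^\star$. Apply Lemma~\ref{lem:key} to $\bu_l=\bz_l-\bx$. Here $\nu\le2\epsilon$ and $V\le J$, while \eqref{eq:cone} gives $B/\sqrt s\le F(\bar\bw)+\sqrt2J$. Thus
\[
d\le(1-\eta/2)(\Delta+d)+X,\qquad X=(\Gamma+\sqrt2)J+\nu_0.
\]
This rearranges to $\frac\eta2(d+\Delta)\le\Delta+X$. If $\Delta<0$, it also implies $|\Delta|\le2X$. In either case,
\[
\frac\eta2\|\bar\bw-\bw^\star\|\le\frac\eta2(d+|\Delta|)\le\Delta+3X.
\]
By \eqref{eq:J}, $\|\bw-\bw^\star\|_\pi\le\|\bar\bw-\bw^\star\|+J$ and $\sum_l\pi_l(\tau_l-\tau^\star)\ge\Delta-J$. The claim follows, because $\Gamma\ge3$ implies $3\Gamma+3\sqrt2+3/2\le5\Gamma$.
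\done

The last lemma supplies both lower bounds.

\begin{lemma}\label{lem:comm}
Let $P^0,\dots,P^T$ be $L$-tuples such that consecutive tuples differ in only one entry. Let $P^\star$ be a tuple such that, for each $l$, $P^\star_l=P^{i_l}_l$ for some $i_l$. Node $l$ holds row $l$ of an $L\times n$ array, $n\ge2$. An unknown column $g^\star$ equals $P^\star$, and each other column is one of the $P^i$. If a protocol lets node $1$ name $g^\star$ with error probability at most $1/e$ on every such array, then its cost is at least
\[
\frac n{8L^2T^2}-\lceil\log_2n\rceil.
\]
\end{lemma}
\pf
The bound is trivial for $n<4L$, so let $n\ge4L$. On arbitrary arrays, stop the protocol when its cost is reached. Let $\Pi$ be the transcript with node $1$'s answer appended, and let $C$ be the maximal length of $\Pi$.

Run the protocol on a random array without the special column. For each $g$, independently choose $I_g$ uniformly in $\{1,\dots,T\}$ and a uniform bit $B_g$, and let column $g$ be $P^{I_g-B_g}$. Let $W$ consist of all the $I_g$ and the public randomness. The bits $B_g$ are independent given $W$, so, in nats,
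\begin{equation}\label{eq:info}
\sum_g\mathrm I(B_g;\Pi\mid W)\le\mathrm I(B_1,\dots,B_n;\Pi\mid W)\le C.
\end{equation}

Fix $g$, and condition on all of $W$ except $I_g$. Let $\mathsf Q_P$ be the law of $\Pi$ when column $g$ is replaced by the tuple $P$. Given the array, the probability of a transcript $\varpi$ is a product of one factor per node. Each remaining random bit affects only one row. Hence, after averaging over those bits,
\begin{equation}\label{eq:rect}
\mathsf Q_P(\varpi)=\prod_lf_l(P_l,\varpi)
\end{equation}
for some nonnegative functions $f_l$. Let $d_i$ be the total variation distance between $\mathsf Q_{P^{i-1}}$ and $\mathsf Q_{P^i}$. Let $\Delta_g=\E\sum_id_i$, where the expectation is over the conditioning. Pinsker's inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:pinsker}
\mathrm I(B_g;\Pi\mid W)\ge\E\,\frac1{2T}\sum_id_i^2\ge\frac{\Delta_g^2}{2T^2}.
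\end{equation}

Let $\mathsf M=\min_i\mathsf Q_{P^i}$ pointwise. Its total mass is at least $1-\sum_id_i$. For $j=0,\dots,L-1$, let $P^{(j)}$ have $l$th entry $P_l^{i_{l+j}}$, with $l+j$ taken modulo $L$. Then $P^{(0)}=P^\star$, and \eqref{eq:rect} gives
\[
\mathsf M^L\le\prod_{r=1}^L\mathsf Q_{P^{i_r}}=\prod_{j=0}^{L-1}\mathsf Q_{P^{(j)}}.
\]
By H\"older's inequality, $\mathsf M(\text{answer}\ne g)\le\mathsf Q_{P^\star}(\text{answer}\ne g)^{1/L}$. By correctness and concavity, the right side has expectation at most $e^{-1/L}$. Also $\E\,\mathsf M(\text{answer}=g)\le\Pr(\text{answer}=g)$ on the random array, because the conditional law of $\Pi$ is a mixture of the $\mathsf Q_{P^i}$. Therefore
\[
\frac1n\sum_g\Delta_g\ge1-e^{-1/L}-\frac1n\ge\frac3{4L}-\frac1{4L}=\frac1{2L}.
\]
With \eqref{eq:info} and \eqref{eq:pinsker}, this gives $C\ge n/(8L^2T^2)$.
\done

\subsection{Proof of Theorem~\ref{thm:rec}}
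Drop the index $k$. Put $\sigma=s/(K-s)\le\gamma/20$ and $\varsigma=\gamma R/100$.

We first bound the effect of pruning. If an entry of $\bz_l$ is discarded, then at least $K-s$ retained entries lie outside $\T$. So each discarded entry has magnitude at most $\|(\bz_l)_{\T^c}\|_1/(K-s)$. Discarding entries outside $\T$ does not increase the distance to $\bx$, and at most $s$ entries in $\T$ are discarded. Moreover, \eqref{eq:tail} gives $\|\bz_l-[\bz_l]_K\|\le\|(\bz_l)_{\T^c}\|_1/(2\sqrt{K-s})$. By the first claim of Lemma~\ref{lem:sharp},
\begin{equation}\label{eq:prune}
\|\hat\bw-\bw^\star\|_\pi\le(1+\sqrt2\sigma)\psi+\varsigma,\qquad
\|\hat\bw-\bw\|_\pi\le\sqrt{\sigma/2}\,\psi+\varsigma.
\end{equation}
Thus $D(\bw)\le D(\hat\bw)+\sqrt{2\sigma}\,\psi+2\varsigma$. Since $b\sqrt{2\sigma}\le0.08\eta$, the second claim of Lemma~\ref{lem:sharp} gives
\begin{equation}\label{eq:tau}
\sum_l\pi_l(\hat\tau_l-\tau^\star)\ge0.42\,\eta\psi-bD(\hat\bw)-(2b+1)\varsigma-3\nu_0.
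\end{equation}

Projection onto $\cC_l$ does not increase the distance to $\bw^\star$. By convexity, the parallelogram law and the stationarity of $\pi$,
\begin{align*}
\psi_{k+1}^2&\le\sum_{l,r}\pi_lh_{lr}\Big\|\frac{\hat\bw_l+\hat\bw_r}2-\bw^\star-(\mathbf 0,\lambda)\Big\|^2\\
&=\|\hat\bw-\bw^\star\|_\pi^2-\frac14D(\hat\bw)^2-2\lambda\sum_l\pi_l(\hat\tau_l-\tau^\star)+\lambda^2.
\end{align*}
Insert \eqref{eq:prune} and \eqref{eq:tau}, and use $2\lambda bD-D^2/4\le4b^2\lambda^2$. This gives
\[
\psi_{k+1}^2\le\big((1+\sqrt2\sigma)\psi+\varsigma\big)^2-0.84\,\gamma R\psi+(4b^2+1)\lambda^2+2(2b+1)\lambda\varsigma+6\lambda\nu_0.
\]
We have $\gamma=\eta^2/(16b^2)$, $b\ge15$ and $\nu_0\le\eta R/30$. So the last three terms are at most $0.251\gamma R^2$, $0.001\gamma R^2$ and $0.2\gamma R^2$.

The right side is convex in $\psi$, so it suffices to check the endpoints of $[0,R]$. At $\psi=0$ it is at most $\gamma R^2$. At $\psi=R$ it is at most $(1+0.17\gamma-0.84\gamma+0.46\gamma)R^2$. Since $\gamma\le1/3600$, both values are at most $(1-\gamma/10)^2R^2$.
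\done

\subsection{Proof of Theorem~\ref{thm:conv}}
The first projection gives $\psi_0\le\|\bw^\star\|\le\sqrt2\|\bx\|\le R_0$. Theorem~\ref{thm:rec} then gives $\psi_k\le R_k$ by induction, and the error bound follows from \eqref{eq:prune}.

Let $\epsilon=0$. Every node has error at most $2R_k/\sqrt{\pi_{\min}}$, so $O(\gamma^{-1}\log\frac1{\zeta\pi_{\min}})$ iterations suffice. The entries of $\bw_{l,k}$ have magnitude at most $2\rho/\sqrt{\pi_{\min}}$. Round them to a grid of spacing $\gamma R_k/(100\sqrt{N+1})$. Each transmitted entry, with its index, then takes $O(\log\frac N{\gamma\zeta\pi_{\min}})$ bits. There are at most $L(K+1)$ such entries per iteration.
\done

\subsection{Proof of Corollary~\ref{cor:sub}}
The RIP is used only through Lemma~\ref{lem:key}, whose proof is valid for any number of nodes, including one. In Lemma~\ref{lem:sharp}, take all unweighted means over the $L'$ given nodes. Apply Lemma~\ref{lem:key} to their matrices $\mathbf W_l\bA_l$, for which $\nu=0$. The average of nonnegative terms over these nodes is at most $L/L'$ times the average over all nodes. Hence \eqref{eq:J} holds with $\chi L/L'$ in place of $\chi$. The rest of the argument is unchanged.
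\done

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $n=\lfloor N/s\rfloor$, $n_0=\lceil6/\mu\rceil$ and $\varepsilon=1/n_0$. We define a path in $[0,1]^L$ starting at $\bi_1$. For $r=1,\dots,L-1$, repeat the following two steps $n_0$ times: lower entry $r$ by $\varepsilon$, then raise entry $r+1$ by $\varepsilon$. The path visits every $\bi_l$ and has $T=2n_0(L-1)\le14L/\mu$ steps. Each tuple on it sums to $1$ or $1-\varepsilon$. Lemma~\ref{lem:comm} applies with $P^\star=(1,\dots,1)$.

\emph{The instance.} Let $\bb_1,\dots,\bb_n$ be the normalized indicator vectors of disjoint sets of $s$ indices. Let $\mathbf P$ be the projector onto the orthogonal complement of their span. From its row $(p_{lg})_g$ of the array, node $l$ forms a matrix $\bA_l$ with one row for each linear form in
\[
\frac{\|\bA_l\bv\|^2}{1-\delta^\star}=\frac{\|\mathbf P\bv\|^2}L+\sum_g\frac{1-p_{lg}}{L-1}\,c_g^2+\Big(\sum_g\frac{Lp_{lg}-1}{(L-1)\sqrt L}\,c_g\Big)^2,\qquad c_g=\bb_g^\top\bv.
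\]
Take $\bx=\bb_{g^\star}$. Since $p_{lg^\star}=1$, the vector $\by_l=\bA_l\bx$ has last entry $\sqrt{(1-\delta^\star)/L}$ and all other entries zero. So node $l$ can form $\by_l$ without knowing $g^\star$.

\emph{Its RIP constant.} Let $\bp_g^\perp$ be the component of column $g$ orthogonal to $(1,\dots,1)$. Then $\bp_{g^\star}^\perp=\mathbf 0$. For $g\ne g^\star$, we have $\|\bp_g^\perp\|^2\le(L-1)/L$ and $d_g:=1-\sum_lp_{lg}\in\{0,\varepsilon\}$. Put $\phi=\sum_{g\ne g^\star}d_gc_g/(L-1)$. Sum the last display over $l$, and split the vector of last rows along $(1,\dots,1)$ and its orthogonal complement. Using $\|\bv\|^2=\|\mathbf P\bv\|^2+\sum_gc_g^2$, we obtain
\begin{equation}\label{eq:gram}
\frac{\|\bA\bv\|^2}{1-\delta^\star}-\|\bv\|^2=\sum_{g\ne g^\star}\frac{d_gc_g^2}{L-1}-2c_{g^\star}\phi+\phi^2+\frac L{(L-1)^2}\Big\|\sum_{g\ne g^\star}c_g\bp_g^\perp\Big\|^2.
\end{equation}
Let $\bv$ be an $as$-sparse unit vector, and let $\Sigma=\sum_{g\ne g^\star}|c_g|$. Then $|\phi|\le\varepsilon\Sigma/(L-1)$ and $|c_{g^\star}|+\Sigma\le\|\bv\|_1/\sqrt s\le\sqrt a$. Hence $L-1$ times the right side of \eqref{eq:gram} is at least $-2\varepsilon|c_{g^\star}|\Sigma\ge-\varepsilon a/2$. It is at most
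\[
2\varepsilon|c_{g^\star}|\Sigma+(1+2\varepsilon)\Sigma^2\le(1+2\varepsilon)a.
\]
Since $(1-\delta^\star)a/(L-1)=2\delta^\star$, it follows that $\delta_{as}(\bA)\le(1+4\varepsilon)\delta^\star$.

\emph{Reducing the number of rows.} The singular values of an $M\times d$ matrix with independent $\mathcal N(0,1/M)$ entries, $d<M$, lie within $\sqrt{d/M}+u$ of $1$, except with probability at most $2e^{-Mu^2/2}$ \cite[Theorem 9.26]{FR}. Let each node multiply $\bA_l$ and $\by_l$ on the left by a private Gaussian matrix with $M$ rows and such entries. Apply the bound to the span of every $as$ columns at every node. For some $M=O(as\log(NL)/(\mu\delta^\star)^2)$, with probability at least $0.97$, all the values $\|\bA_l\bv\|^2$ with $as$-sparse $\bv$ are preserved up to a factor $1\pm\varepsilon\delta^\star$. The new stack then has $\delta_{as}\le(1+6\varepsilon)\delta^\star\le\delta$.

The vectors $\bb_g$ are at mutual distance $\sqrt2$, so an estimate within $1/2$ of $\bx$ identifies $g^\star$. The total error probability is at most $1/3+0.03<1/e$. Lemma~\ref{lem:comm} gives the result.
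\done

\subsection{Proof of Theorem~\ref{thm:univ}}
By compactness, there are $\alpha,\beta>0$ with the following properties for all systems satisfying $\K$. Every column of every $\bA_l$ has squared norm at most $\beta$, and $\|\bA\bv\|^2\ge\alpha\|\bv\|^2$ for $2s$-sparse $\bv$. Write $\bx$ as a pair $(\J^\star,\bc)$. It is a candidate of every node. So at every turn, the speaker announces a candidate with the same profile as $\bx$. We call it the \emph{twin} of that turn. We assume that (a) fails and prove (b).

\emph{Step 1: CE fails only if it misses part of the support.} Let $\U$ be the index set at the start of the last round. The $L$ twins of that round have the same rounded values. Their index lists agree in all positions where $\J^\star$ lies in $\U$. Their diameter is therefore at most $2\|\bx_{\U^c}\|+2\sqrt s/Q$, and the same bound holds for the estimates $\bz_1,\dots,\bz_L$ chosen at the output. Each $\bz_l$ is within $\sqrt s/Q$ of an exact local solution on the same indices. Writing $\bA_l(\bz_1-\bx)=\bA_l(\bz_1-\bz_l)+(\bA_l\bz_l-\by_l)$, we get
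\[
\|\bz_1-\bx\|\le\sqrt{2sL\beta/\alpha}\,\big(2\|\bx_{\U^c}\|+3\sqrt s/Q\big).
\]
As (a) fails, there is a $\zeta>0$ such that, for every large $Q$, some run has $\|\bx_{\U^c}\|\ge2\zeta$.

\emph{Step 2: many disjoint twins.} In such a run, at most $s$ rounds announce a new index of $\J^\star$. So the first $Q-1$ rounds contain at least $(Q-1-s)/(s+1)$ consecutive rounds that announce none. Number the turns of this stretch by $i=1,2,\dots$, so that node $l$ speaks when $i\equiv l\pmod L$.

Split $\J^\star$ into the \emph{core}, announced before the stretch, and the remaining \emph{petal}. Let $\bc^0$ and $\bc'$ be the corresponding parts of $\bc$. Then $\|\bc'\|\ge2\zeta$. Twin $i$ consists of the same core and a petal of its own. By the definition of a profile, that petal avoids all earlier announcements. By the choice of the stretch, it also avoids the petal of $\bx$. Thus all the petals are disjoint. Denote the columns of $\bA_l$ on the core, on the petal of $\bx$, and on petal $i$ by $X_l^0$, $X_l^\star$ and $X_l^i$.

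Let $Q\to\infty$ along a subsequence on which the core positions are fixed, and on which $\bc$ and all inner products among these columns and $\by_l$ converge. Such a subsequence exists by a diagonal argument. For each $l$, the limiting inner products form a positive semidefinite kernel, so they are realized by vectors in a Hilbert space. We keep the same names for them, and write $X^\top Y$ for a matrix of inner products. Any $t$ distinct columns still give a tuple in $\K$, because $\K$ is closed. For $i\equiv l$, the equality of profiles gives, in the limit,
\begin{gather}
\by_l=X_l^0\bc^0+X_l^i\bc',\label{eq:fit}\\
(X_l^i)^\top X_l^i=(X_l^\star)^\top X_l^\star,\qquad
(X_l^i)^\top X_l^j=(X_l^\star)^\top X_l^j\quad(0\le j<i).\label{eq:twin}
\end{gather}

\emph{Step 3: Gram matrices indexed by words.} For each $r\in\{1,\dots,L\}$, choose a subsequence of the turns $i\equiv r$ along which, for all $l$, $X_l^i$ converges weakly to some $Y_l^r$ and $(X_l^i)^\top X_l^i$ converges to some $D_l^r$. Put $Y_l^\star=X_l^\star$ and $D_l^\star=(X_l^\star)^\top X_l^\star$. Taking limits in \eqref{eq:twin}, first in $i$ and then in $j$, gives
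\begin{equation}\label{eq:blind}
D_l^l=D_l^\star,\qquad(Y_l^l)^\top X_l^0=(Y_l^\star)^\top X_l^0,\qquad(Y_l^l)^\top Y_l^r=(Y_l^\star)^\top Y_l^r\quad(1\le r\le L).
\end{equation}

Let $\br=(r_1,\dots,r_n)$ be a word over $\{1,\dots,L,\star\}$ with at most one $\star$. Let $\bG_l(\br)$ be the Gram matrix of $(\by_l,X_l^0,Y_l^{r_1},\dots,Y_l^{r_n})$, with the diagonal block of the $g$th petal replaced by $D_l^{r_g}$ for each $g$. This is an iterated limit of the Gram matrices of $(\by_l,X_l^0,X_l^{i_1},\dots,X_l^{i_n})$. Indeed, take $i_g=\star$ if $r_g=\star$, and send the other, distinct, indices $i_g$ to infinity one at a time along their subsequences. Let $\bG_l^\circ(\br)$ be $\bG_l(\br)$ without its first row and column. Let $\bx^{(g)}$ have values $\bc^0$ on the core, $\bc'$ on petal $g$, and zero elsewhere. We obtain three properties.
\begin{enumerate}
\item[(P1)] Each $\bG_l(\br)$ is positive semidefinite. Restricting $(\bG_l^\circ(\br))_l$ to any list of $t$ distinct indices gives a tuple in $\K$.
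\item[(P2)] If $r_g=l$, the quadratic form of $\bG_l(\br)$ vanishes at $(-1,\bx^{(g)})$, by \eqref{eq:fit}.
\item[(P3)] Replacing the letter $\star$ by $l$ does not change $\bG_l^\circ(\br)$, by \eqref{eq:blind}.
\end{enumerate}

\emph{Step 4: the reduction.} Fix $\varepsilon>0$. Choose a finite sequence of probability vectors $\bp^0,\bp^1,\dots$ on $\{1,\dots,L\}$ that visits every point mass $\bi_l$, with consecutive total variation distances at most $\varepsilon/(4\beta)$. Form a path of $L$-tuples that moves from $(\bp^j,\dots,\bp^j)$ to $(\bp^{j+1},\dots,\bp^{j+1})$ one entry at a time. Lemma~\ref{lem:comm} applies with $P^\star=(\bi_1,\dots,\bi_L)$, and $T$ does not depend on $n$.

Given its row $(\bp_{lg})_g$, node $l$ computes $\E\,\bG_l(\br)$, where the letters $r_g\sim\bp_{lg}$ are independent. By (P1), it can factor this matrix as $[\by_l'\ \bA_l']^\top[\by_l'\ \bA_l']$. In node $l$'s expectation, $r_{g^\star}=l$ surely. So (P2) gives $\by_l'=\bA_l'\bx^{(g^\star)}$ for every $l$.

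We claim that the new system satisfies $\K^\varepsilon$. By (P3), we may replace $r_{g^\star}$ by $\star$ without changing $\bA_l'^\top\bA_l'$. For $g\ne g^\star$, the vector $\bp_{lg}$ is within total variation distance $\varepsilon/(4\beta)$ of $\bp_{1g}$. Each entry of $\bG_l^\circ(\br)$ depends on at most two letters and has magnitude at most $\beta$. Hence $\bA_l'^\top\bA_l'$ is within entrywise distance $\varepsilon$ of $\E\,\bG_l^\circ(\br)$, where now $r_{g^\star}=\star$ and $r_g\sim\bp_{1g}$ for the other $g$. This law of $\br$ is the same for all $l$. The claim follows from (P1) and the convexity of $\K$.

The vectors $\bx^{(g)}$ have norm at most $1$ and mutual distance $\sqrt2\|\bc'\|>2\zeta$. So recovery within $\zeta$ identifies $g^\star$, and by Lemma~\ref{lem:comm} it costs $\Omega(n)$ bits. To obtain any given large dimension $N$, append one petal with the fixed letter $1$ and delete its surplus columns. Then $n\ge N/s-2$, which proves (b).
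\done

\subsection{Proof of Corollary~\ref{cor:sharp}}
For $0\le\delta<1$, let $\K_\delta$ consist of the tuples of positive semidefinite $as\times as$ matrices whose sum has spectrum in $[1-\delta,1+\delta]$. Systems satisfying $\K_\delta^\varepsilon$ have $\delta_{as}(\bA)\le\delta+Las\,\varepsilon$. Let $\delta_c$ be the supremum of the $\delta$ for which alternative (a) holds for $\K_\delta$.

Below $\delta_c$, (a) holds by inclusion. If $\delta>\delta_c$, then (b) holds for any $\delta'\in(\delta_c,\delta)$, and a small $\varepsilon$ gives the lower bound at $\delta$. If $\delta<a/(a+2\Lambda)$, then Theorem~\ref{thm:conv} excludes (b), so (a) holds. If $\delta>\delta^\star$, then Theorem~\ref{thm:lower} excludes (a). This places $\delta_c$ in the stated interval.
\done

\end{document}
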